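\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\Risk}{\mathcal{R}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Limits of Approximately Consistent Corrections for Measurement Error with Proxies of Unequal Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrections for measurement error often rely on several proxies whose error distributions are different and unknown. The usual practice is to average them with inverse-variance weights and accept an approximately consistent estimator. We determine, up to constants, the smallest worst-case bias that any method can achieve when the proxies are known only to be conditionally independent and unbiased, with error standard deviations at most $\sigma_1\le\dots\le\sigma_k$. The answer is governed by sums of reciprocal standard deviations, $\Omega_j=\sum_{l\ge j}\sigma_l^{-1}$. For estimating functions with $s\le 2\lceil k/2\rceil$ derivatives it is the product of the first $s$ terms of $\Omega_1^{-1},\Omega_1^{-1},\Omega_2^{-1},\Omega_2^{-1},\dots$, with constants free of $k$ and of the $\sigma_j$. An explicit, asymptotically normal correction attains this bound, while methods that first average the proxies can miss it by an unbounded factor. For the distribution of the true covariate, we obtain the minimax rate at every sample size and for every set of precisions. Under incomplete replication, we give a necessary and sufficient condition for uniformly consistent estimation.
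\end{abstract}

\section{Introduction}

When a covariate cannot be observed exactly, studies commonly record several imperfect versions of it. These may come from different instruments or visits, and there is seldom good reason to think that their errors share a distribution. Spicker, Wallace and Yi \citep{SWY} extended regression calibration and simulation extrapolation (SIMEX) to this setting. Their corrections allow unequal precision and incomplete replication, and the analyst need not decide whether an error is additive or multiplicative. Their motivating example is the Framingham Heart Study, where blood pressure and cholesterol were recorded at up to three visits.

Such corrections are only \emph{approximately consistent}: some bias remains however large the sample is. Part of this bias belongs to the method, and part may be unavoidable when so little is assumed about the errors. We ask how large the unavoidable part is, and how proxies of unequal precision should be combined to reach it.

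The familiar answer to the second question is that reciprocal variances add, so that the proxies resolve the covariate at the scale $(\sum_j\sigma_j^{-2})^{-1/2}$. This is appropriate for predicting one individual's covariate. We show that population quantities can be resolved at the finer scale
\[
\Big(\frac1{\sigma_1}+\dots+\frac1{\sigma_k}\Big)^{-1}.
\]
Reaching this scale requires no knowledge of the form of the errors, and no moments beyond the second. In the worst case it cannot be improved, even for classical additive errors with known distributions. Theorem~\ref{thm:limit} gives the full statement for all orders of smoothness. Corollary~\ref{cor:rate} connects the two scales: with $n$ individuals, the best $\log n$ proxies add in reciprocal standard deviation and the others add in reciprocal variance.

\section{Methodology}

We first review the error model and the closest existing results. We write $X\in\mathbb R^d$ for the true covariate and $X_1^*,\dots,X_k^*$ for its proxies. The outcome and the error-free covariates are collected in $V=(Y,Z)$. The target $\Theta_0$ solves $E[\Psi(V,X;\Theta_0)]=0$ for a known estimating function $\Psi$.

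\subsection{Measurement Error Background}

In the generalized model of \citep{SWY}, each proxy has conditional mean $\eta_{0j}+\eta_{1j}\circ X$ and an independent additive or multiplicative error. Here $\circ$ is the componentwise product. Under a normalization, the $\eta$ parameters are identified from means and covariances. We therefore work with the calibrated proxies $W_j=\eta_{1j}^{-1}\circ(X_j^*-\eta_{0j})$ and their errors $U_j=W_j-X$.

Exact identification is available under further conditions. These include independent additive errors with non-vanishing characteristic functions \citep{LiVuong,Schennach}, or injective measurement operators \citep{HuSchennach}. We assume neither.

\subsection{Approximately Consistent Corrections}

Regression calibration \citep{CS} replaces $X$ by a prediction, and SIMEX \citep{Cook} extrapolates from fits with added noise. The versions in \citep{SWY} use the first two moments of the proxies together with a weighted average $\sum_j\alpha_jW_j$. A second version of SIMEX averages single-proxy estimates. Evdokimov and Zeleneev \citep{EZ} allow conditionally unbiased errors whose distribution varies smoothly with $X$. Using an instrument, they reduce the bias to third order in the size of the error, or fourth order without skewness.

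A corrected score \citep{Nakamura} instead replaces $\Psi$ by a statistic with the same conditional mean. Approximate versions can be built from unbiased estimates of Taylor polynomials \citep{ZLZ,KL,BJNW}. For $k$ equally precise measurements and $s$ derivatives, the bias bounds in \citep{ZLZ,KL} are of order $(\sigma/\sqrt k)^s$ and require $s$-th moments.

\subsection{Estimating the Distribution of the Covariate}

With $k$ Bernoulli trials per individual, the distribution of the success probability can be recovered to Wasserstein distance of order $1/k$ \citep{TKV}. Finite samples add a term of order $(k\log n)^{-1/2}$ \citep{Vinayak}, and unequal numbers of trials are treated in \citep{LeeKennedy}. The closest result to ours is that of Liu \citep{Liu}. For conditionally iid measurements with mean in $[0,1]$ and variance at most one, it gives the minimax rate $n^{-1/2}+k^{-1}+(k\log n)^{-1/2}$. In these results all measurements have the same precision, and the errors are as large as the range of $X$. We allow arbitrary and unequal precisions.

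\section{Optimal Corrections}

\subsection{Data Structure and Identification}

Fix $0<\sigma_1\le\dots\le\sigma_k$. A model belongs to $\M(\sigma)$ if there is a random element $H$, which determines $(V,X)$, such that
\begin{equation}\label{eq:model}
U_1,\dots,U_k\text{ are independent given }H,\qquad E[U_j|H]=0,\qquad E[\,|U_j|^2\,|H]\le\sigma_j^2 .
\end{equation}
We think of $H$ as all the characteristics of an individual, observed or not. The class contains additive errors, multiplicative errors for bounded $X$, combinations of the two, and errors whose distribution differs between individuals. The bounds $\sigma_j$ are taken as known.

Let $C_b^s$ be the bounded functions on $\mathbb R^d$ with bounded continuous derivatives up to order $s$. Write $\|D^sg\|$ for the supremum of $|D^sg(x)[u_1,\dots,u_s]|$ over $x$ and unit vectors $u_1,\dots,u_s$. The function $g$ plays the role of a component of $\Psi(V,\cdot\,;\Theta)$. Define
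\[
B_s(\sigma)=\tfrac12\sup\big|E_M[g(X)]-E_{M'}[g(X)]\big|.
\]
The supremum is over $g\in C_b^s$ with $\|D^sg\|\le1$, and over pairs $M,M'\in\M(\sigma)$ giving the same distribution to the observed data. No estimator can distinguish such a pair. Thus $B_s$ bounds from below the worst-case error of every method at every sample size, already for $\Psi=g(X)-\Theta$. By Kantorovich duality, $2B_1$ is the largest Wasserstein-1 distance between two distributions of $X$ that are compatible with the same data.

\subsection{The Limit of Correction}

Put
\[
\Omega_j=\sum_{l=j}^k\frac1{\sigma_l},\qquad \Pi_s=\prod_{i=1}^s\frac1{\Omega_{\lceil i/2\rceil}} .
\]
For instance, $\Pi_1=\Omega_1^{-1}$, $\Pi_2=\Omega_1^{-2}$, $\Pi_3=\Omega_1^{-2}\Omega_2^{-1}$ and $\Pi_4=\Omega_1^{-2}\Omega_2^{-2}$.

\begin{theorem}[Limit of Correction]\label{thm:limit}
Let $s,d,k$ be positive integers. There are constants $c,C>0$, depending only on $s$ and $d$, for which the following hold.
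\begin{enumerate}
\item[(a)] If $s\le2\lceil k/2\rceil$, the statistic $Tg$ of Section~\ref{sec:construction} satisfies
\[
\big|E[Tg|H]-g(X)\big|\le C\,\Pi_s\,\|D^sg\|
\]
for every $g\in C_b^s$ and every model in $\M(\sigma)$.
\item[(b)] If $s\le2\lceil k/2\rceil$, then $c\,\Pi_s\le B_s(\sigma)\le C\,\Pi_s$. When $s\le2$ or $\Omega_1\ge8s/\sigma_1$, the lower bound is attained by two classical additive models with the same symmetric error distributions.
\item[(c)] If $s>2\lceil k/2\rceil$, then $B_s(\sigma)=\infty$.
\end{enumerate}
\textbf{Proof:} See Appendix A.
\end{theorem}

Part (c) shows that the range of $s$ is complete, since a bound on a higher derivative alone gives no control of the bias. The last sentence of (b) shows that, for $s\le 2$, not knowing the structure of the errors costs only a constant factor in the worst case. Averaging the proxies can cost much more.

\begin{proposition}[Cost of Averaging]\label{prop:avg}
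Let $\sum_j\alpha_j=1$. There are two models in $\M(\sigma)$ with the same distribution of $(V,\sum_j\alpha_jW_j)$, and the same first two moments of the observed data, whose values of $E[g(X)]$ differ by at least $\frac13(\sum_j\sigma_j^{-2})^{-s/2}$ for some $g\in C_b^s$ with $\|D^sg\|=1$. \textbf{Proof:} See Appendix A.
\end{proposition}

With equal precisions, $\Pi_s$ is of order $(\sigma/k)^s$. Any method using only the average and the first two moments therefore loses a factor of order at least $k^{s/2}$. This includes regression calibration, and SIMEX on the averaged proxy with any extrapolant.

\subsection{Construction of the Correction}\label{sec:construction}

For points $a_0,\dots,a_\ell$, let $\int_{[a_0,\dots,a_\ell]}f=E[f(\sum_i\nu_ia_i)]/\ell!$, where $\nu$ is uniform on the probability simplex. When $d=1$, $\int_{[a_0,\dots,a_\ell]}g^{(\ell)}$ is the divided difference of $g$ at these points.

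\paragraph{Interpolation.} Choose proxies $W_1,\dots,W_m$ as \emph{nodes}, and different proxies $W_1',\dots,W_{m-1}'$ as their \emph{partners}. With $\Delta_j=W_j'-W_j$, put $I_0g=0$ and
\begin{equation}\label{eq:interp}
I_mg=\sum_{\ell=0}^{m-1}\int_{[W_1,\dots,W_{\ell+1}]}D^\ell g[\Delta_1,\dots,\Delta_\ell].
\end{equation}
This is Newton's form of the Kergin interpolation polynomial \citep{Kergin,Micchelli} at $X$, with each unknown factor $X-W_j$ replaced by $\Delta_j$. The use of independent copies for the factors follows the Taylor corrections cited above.

\paragraph{Adding bandwidths.} Take disjoint groups $G_l$ of proxies and distinct positive integers $m_l$ with $|G_l|\ge2m_l-1$. Let $\bar\sigma_l=\max_{j\in G_l}\sigma_j$, and put
\[
\lambda_l=\frac{m_l}{e\bar\sigma_l},\qquad\lambda=\sum_l\lambda_l,\qquad\alpha_l=\frac{\lambda_l}{\lambda}.
\]
Group $l$ can estimate $e^{i\omega X}$ with small bias for $|\omega|\le\lambda_l$. Products of independent estimates have the product of the means, so all the groups together reach frequency $\lambda$.

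To use this, fix an even Schwartz function $K$ whose Fourier transform is real, equals one near zero, and vanishes outside the unit ball. For bounded $h$, let $h_\lambda$ be its convolution with $\lambda^dK(\lambda\,\cdot)$. Define $Sh$ by applying $I_{m_l}$, computed from $G_l$, in the $l$-th argument of
\begin{equation}\label{eq:group}
(y_l)_l\longmapsto h_\lambda\Big(\sum_l\alpha_ly_l\Big),
\end{equation}
for every $l$. Then $Sh$ is the integral of $h$ against a signed measure of mass one, computed from the proxies. Its total variation is at most a constant multiple of $\prod_j(1+|U_j|)$.

\paragraph{Allocating the proxies.} A few very precise proxies are treated separately. Let $r=\lceil s/2\rceil$, so that $k\ge2r-1$. We define an integer $p$, partners $W'_1,\dots,W'_p$, and a rule $S$ in one of two ways.
\begin{itemize}
\item \emph{Case A.} Some $p\in\{0,\dots,r-1\}$ satisfies $\Omega_{p+1}\ge8s/\sigma_{p+1}$. Take the smallest such $p$, and put $W_j'=W_{p+j}$. Build $S$ from (\ref{eq:group}), using $G_l=\{2^l,\dots,2^{l+1}-1\}$ and $m_l=2^{l-1}$ for all $l$ with $2^l>s$ and $2^{l+1}-1\le k$.
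\item \emph{Case B.} There is no such $p$. Put $p=r-1$, $W_j'=W_{r+j}$ and $Sh=h(W_r)$.
\end{itemize}
In either case the correction is
\begin{equation}\label{eq:T}
Tg=I_pg+S\Big(y\mapsto\int_{[W_1,\dots,W_p,y]}D^pg[\Delta_1,\dots,\Delta_p]\Big).
\end{equation}
For $s\le2$ we have $p=0$ and $T=S$.

\subsection{Corrected Estimating Equations}

Let $\Psi^*(\Theta,\eta)$ be the result of applying $T$ to each component of $\Psi(V,\cdot\,;\Theta)$, with the proxies calibrated by $\eta$. For $n$ iid individuals, let $\widehat\Theta$ solve $\sum_i\Psi_i^*(\widehat\Theta,\widehat\eta)=0$. We use three regularity conditions.
\begin{enumerate}
\item[(R1)] $X$ is bounded, and $\mathcal A=E[\partial_\Theta\Psi(V,X;\Theta_0)]$ is nonsingular.
\item[(R2)] For $\ell\le s$ and $\Theta$ near $\Theta_0$, the derivatives $D_x^\ell\Psi$ and $D_x^\ell\partial_\Theta\Psi$ are continuous in $(x,\Theta)$ and bounded by a square-integrable $\Gamma(V)$.
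\item[(R3)] $\widehat\eta-\eta=n^{-1}\sum_i\chi_i+o_p(n^{-1/2})$ for a centered, square-integrable influence function $\chi$.
\end{enumerate}
Growth in $x$ can be removed in (R2) by a smooth cut-off equal to one on the range of $X$. Condition (R3) is the usual expansion for the moment estimators of \citep{SWY}, and $\chi=0$ if $\eta$ is known.

\begin{theorem}[Asymptotic Normality]\label{thm:normal}
Assume (\ref{eq:model}), (R1)--(R3) and $s\le2\lceil k/2\rceil$. There are constants $c,C>0$ and a ball about $\Theta_0$, depending only on $s$, $\Psi$ and the distribution of $(V,X)$, with the following property. If $\Pi_s\le c$, then $E[\Psi^*(\Theta,\eta)]$ has a unique root $\Theta_*$ in the ball, and $|\Theta_*-\Theta_0|\le C\,\Pi_s$. With probability tending to one, the ball contains a unique $\widehat\Theta$, and
\[
\sqrt n(\widehat\Theta-\Theta_*)\stackrel d\longrightarrow N\big(0,\mathcal A_*^{-1}\mathcal B_*(\mathcal A_*^{-1})'\big).
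\]
Here $\mathcal A_*=E[\partial_\Theta\Psi^*]$ and $\mathcal B_*=\var(\Psi^*+E[\partial_\eta\Psi^*]\chi)$, evaluated at $(\Theta_*,\eta)$. \textbf{Proof:} See Appendix A.
\end{theorem}

\section{Finite Samples and Incomplete Replication}

The variance of $T$ can grow with $k$, so the limit in Theorem~\ref{thm:limit} need not be reachable at a given sample size. We study this for the distribution function $F$ of a scalar $X$.

Suppose that individual $i$ has $\kappa_i\ge0$ proxies, satisfying (\ref{eq:model}) with bounds $\sigma_{i1},\dots,\sigma_{i\kappa_i}$. The design is fixed and arbitrary. Individuals are independent, each $X_i$ has distribution $F$, and the error distributions may depend on $i$. With $\Was(F,F')=\int|F-F'|$ the Wasserstein distance, let
\[
\Risk=\inf_{\widehat F}\sup E[\Was(\widehat F,F)],
\]
where the supremum is over all such models with $E[X^4]\le1$. For independent uniform signs $\epsilon_j=\pm1$, define
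\[
Q_i(t)=P\Big(\Big|\sum_{j=1}^{\kappa_i}\frac{\epsilon_j}{\sigma_{ij}}\Big|\ge t\Big).
\]
The sum $\sum_iQ_i(t)$ acts as an effective sample size at frequency $t$. The sum of squared characteristic functions plays this role when errors are additive and known \citep{DM}.

\begin{theorem}[Arbitrary Designs]\label{thm:design}
There are absolute constants $c,C>0$ such that, for every design and every $t\ge1$:
\begin{enumerate}
\item[(a)] if $\sum_iQ_i(t)\le t$, then $\Risk\ge c/t$, even for some known classical additive errors;
\item[(b)] if $\sum_i\min\{Q_i(t),1/t\}\ge t$, then $\Risk\le C/t$.
\end{enumerate}
In particular, $\Risk\to0$ along a sequence of designs if and only if $\sum_iQ_i(t)\to\infty$ for every $t\ge1$. \textbf{Proof:} See Appendix A.
\end{theorem}

The two sums differ only through individuals with $Q_i(t)>1/t$. Under complete replication, the theorem determines the rate.

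\begin{corollary}[Minimax Rate]\label{cor:rate}
Suppose that each of $n\ge2$ individuals has $k$ proxies with bounds $\sigma_1\le\dots\le\sigma_k$. Put $L=\lceil\log n\rceil$ and
\[
\Omega^{(n)}=\sum_{j\le L}\frac1{\sigma_j}+\Big(L\sum_{j>L}\frac1{\sigma_j^2}\Big)^{1/2},
\]
where both sums are restricted to $j\le k$. Then $\Risk$ is bounded above and below by absolute constant multiples of
\[
\frac1{\sqrt n}+\frac1{1+\Omega^{(n)}}.
\]
\textbf{Proof:} See Appendix A.
\end{corollary}

The expression $\Omega^{(n)}$, and the splitting into blocks used in the proof, come from Montgomery-Smith's description of the tails of sums of random signs \citep{MS}.

\section{Examples}

\subsection{One Reference Instrument and Many Crude Ones}

Suppose that $\sigma_2=\dots=\sigma_k=\sigma$ is much larger than $\sigma_1$. Under inverse-variance weighting, about $(\sigma/\sigma_1)^2$ crude proxies are needed to match the reference instrument. Since $\Omega_1=\sigma_1^{-1}+(k-1)/\sigma$, a number of order $\sigma/\sigma_1$ suffices for the optimal correction in large samples. For smoother estimating functions even two crude proxies help, since $\Pi_4=\Omega_1^{-2}\sigma^2/(k-1)^2$ for $k\ge3$.

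\subsection{Proxies of Declining Precision}

With every $\sigma_j=1$, Corollary~\ref{cor:rate} gives $n^{-1/2}+k^{-1}+(k\log n)^{-1/2}$, the rate found in \citep{Liu} for iid measurements. One might expect the general rate to follow by replacing $k$ with $\sum_j\sigma_j^{-1}$ in the second term and with $\sum_j\sigma_j^{-2}$ in the third. This is false. For $\sigma_j=j$ and $k=n$, the substitution gives $(\log n)^{-1/2}$, whereas the minimax rate is $1/\log\log n$.

\subsection{Logistic Regression with Three Visits}

With three proxies, as in the Framingham design, and $s=4$, we are in Case B and $T=I_2$. Let $\ell_j$ be the linear predictor computed from $W_j$, and let $\varphi(\ell)=\log(1+e^\ell)$. The corrected log-likelihood contribution is
\[
Y\ell_3-\varphi(\ell_1)-(\ell_3-\ell_1)\frac{\varphi(\ell_2)-\varphi(\ell_1)}{\ell_2-\ell_1},
\]
with the ratio read as a derivative when $\ell_1=\ell_2$. Since $|\varphi^{(4)}|\le1/8$, Lemma~\ref{lem:interp} bounds its conditional bias by $\var(\ell_1|H)\var(\ell_2|H)/192$.

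\section{Discussion}

Approximately consistent corrections are used because they ask little of the error model. We have found the smallest worst-case bias compatible with conditional independence, unbiasedness and bounds on the variances, and a correction which attains it up to a constant. Noisy proxies are worth more than inverse-variance weighting suggests. Corollary~\ref{cor:rate} also shows the cost: the full benefit of $k$ equally precise proxies requires $\log n$ to be of order $k$ or larger.

Our constants are not sharp, and we have not studied numerical performance. The lower bounds concern the worst case over error distributions and estimating functions, so a particular error model or a correctly specified outcome model may permit exact consistency. The $\sigma_j$ bound conditional variances, and we do not know whether marginal variances would suffice. Finally, Theorem~\ref{thm:design} leaves a gap in the rate when a small, very precisely measured subsample carries most of the information.

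\appendix
\section{Supplementary Appendix A}

We use Bernstein's inequality throughout. If a bounded function has its spectrum in the ball of radius $\lambda$, each directional derivative along a unit vector is bounded by $\lambda$ times its supremum. For trigonometric polynomials the same holds in $L^1$. In Lemmas~\ref{lem:interp} and~\ref{lem:add} we condition on $H$, so that $X=x$ is fixed.

\begin{lemma}\label{lem:interp}
Let $T$ be given by (\ref{eq:T}), where $S$ is any random signed measure with integrable total variation, independent of the nodes and partners. Suppose that $|E[Sh]-h(x)|\le\beta\|D^qh\|$ for all $h\in C_b^q$. Then, for $g\in C_b^{2p+q}$,
\[
|E[Tg]-g(x)|\le\frac{q!}{(2p+q)!}\,\beta\,\sigma_1^2\cdots\sigma_p^2\,\|D^{2p+q}g\|.
\]
If $p\ge1$, then $g$ itself need not be bounded. In particular,
\begin{equation}\label{eq:Ibias}
|E[I_mg]-g(x)|\le\sigma_1^2\cdots\sigma_m^2\,\|D^{2m}g\|/(2m)!.
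\end{equation}
\end{lemma}

\begin{proof}
For any list of points $A$, possibly empty,
\begin{equation}\label{eq:diff}
\int_{[A,a]}f-\int_{[A,a']}f=\int_{[A,a,a']}Df[a-a'].
\end{equation}
This is the fundamental theorem of calculus, applied to the division of a fixed total weight between $a$ and $a'$.

The statistic $Tg$ is affine in each partner. Averaging over the partners therefore replaces $\Delta_j$ by $x-W_j=-U_j$. Put
\[
h_0(y)=(-1)^p\int_{[W_1,\dots,W_p,y]}D^pg[U_1,\dots,U_p].
\]
Repeated use of (\ref{eq:diff}) gives Newton's formula
\[
g(x)=\sum_{\ell=0}^{p-1}(-1)^\ell\int_{[W_1,\dots,W_{\ell+1}]}D^\ell g[U_1,\dots,U_\ell]+h_0(x).
\]
Hence $E[Tg]-g(x)=E[S\bar h]-\bar h(x)$, where $\bar h(y)=E[h_0(y)]$.

If the vertex $W_1$ in $h_0$ is replaced by $x$, the result is linear in $U_1$ and has mean zero. Subtract it and use (\ref{eq:diff}). This leaves the expectation unchanged, and adds one vertex $x$ and one derivative in the direction $U_1$. Doing the same for $W_2,\dots,W_p$ gives
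\[
\bar h(y)=(-1)^pE\int_{[W_1,\dots,W_p,x,\dots,x,y]}D^{2p}g[U_1,U_1,\dots,U_p,U_p],
\]
with $p$ copies of $x$. The simplex weight of $y$ has $q$-th moment $q!(2p)!/(2p+q)!$. Differentiating $q$ times therefore gives
\[
\|D^q\bar h\|\le\frac{q!}{(2p+q)!}\,\sigma_1^2\cdots\sigma_p^2\,\|D^{2p+q}g\|,
\]
which proves the first claim. For (\ref{eq:Ibias}), take $p=m-1$, $Sh=h(W_m)$, $q=2$ and $\beta=\sigma_m^2/2$.
\end{proof}

\begin{lemma}\label{lem:add}
Let $S$ be built from (\ref{eq:group}), and let $1\le q\le2m_l$ for all $l$. Then $|E[Sh]-h(x)|\le C\lambda^{-q}\|D^qh\|$ for $h\in C_b^q$, where $C$ depends only on $q$ and $d$. If $d=1$ and $\varrho(z)=S((-\infty,z])-\mathbf 1\{x\le z\}$, then $E\int\varrho^2\le Ce^{2k}/\lambda$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
Let $(J_lf)(y)$ be $I_{m_l}f$ computed from the points $y+\alpha_lU_j$, $j\in G_l$. Formula (\ref{eq:interp}) is equivariant under affine maps and $\sum_l\alpha_l=1$, so $Sh=(\prod_lJ_l\,h_\lambda)(x)$. The operators $J_l$ are independent and commute with differentiation. Write $E[J_l]=\mathrm{Id}+\mathcal E_l$. By (\ref{eq:Ibias}),
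\[
\|D^a\mathcal E_lf\|\le\frac{(\alpha_l\bar\sigma_l)^{2m_l}}{(2m_l)!}\|D^{a+2m_l}f\|\le4^{-m_l}\lambda^{-2m_l}\|D^{a+2m_l}f\|
\]
for every $a\ge0$. Here we used $\alpha_l\bar\sigma_l\lambda=m_l/e$ and $(2m)!\ge(2m/e)^{2m}$.

For $a\ge q$, Bernstein's inequality gives $\|D^ah_\lambda\|\le\lambda^{a-q}\|K\|_1\|D^qh\|$. Expand $\prod_l(\mathrm{Id}+\mathcal E_l)$, and note that every term other than the identity involves at least $q$ derivatives. We obtain
\[
|E[Sh]-h_\lambda(x)|\le\Big\{\prod_l(1+4^{-m_l})-1\Big\}\|K\|_1\lambda^{-q}\|D^qh\|.
\]
The $m_l$ are distinct, so the product is at most $e^{1/3}$. The kernel $K$ has integral one and all its other moments vanish. Taylor's theorem thus gives $|h_\lambda-h|\le C\lambda^{-q}\|D^qh\|$, proving the first claim.

For the second, let $e_\omega(y)=e^{i\omega y}$ and $Z_l=(J_le_\omega)(0)$. Then $Se_\omega=\widehat K(\omega/\lambda)e_\omega(x)\prod_lZ_l$. Put $u=\alpha_l\bar\sigma_l|\omega|$, and write $\|\cdot\|_2$ for the root mean square. The differences $\Delta_j$ within group $l$ are independent with $\|\Delta_j\|_2\le\sqrt2\bar\sigma_l$. By (\ref{eq:interp}) and $1+\sqrt2<e$,
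\[
\|Z_l-1\|_2\le u+\sum_{\ell\ge1}\frac{(\sqrt2u)^\ell}{\ell!}\le e^{m_l|\omega|/\lambda}-1.
\]
Independence and $\sum_lm_l\le k$ now give $\|\prod_lZ_l-1\|_2\le e^{k|\omega|/\lambda}-1$. This is at most $e^k|\omega|/\lambda$ for $|\omega|\le\lambda$. Hence $\|Se_\omega-e_\omega(x)\|_2\le Ce^k\min(1,|\omega|/\lambda)$ for all $\omega$. The claim follows from Plancherel's identity,
\[
\int\varrho^2=\frac1{2\pi}\int|Se_\omega-e_\omega(x)|^2\,\omega^{-2}\,d\omega.\qedhere
\]
\end{proof}

For the lower bounds, fix a real, even Schwartz function $\psi$ with $\int\psi^2=1$ and $\int x^4\psi^2\le1/2$, whose Fourier transform is supported in an interval $[-b,b]$. One is obtained by dilating any real, even, band-limited Schwartz function. The density $\psi^2$ has mean zero and variance below one, and its characteristic function vanishes outside $(-2b,2b)$.

\begin{lemma}\label{lem:band}
Let $\xi_0,\dots,\xi_k$ be iid with density $\psi^2$. For any positive $\sigma_0,\dots,\sigma_k$, put $X=\sigma_0\xi_0$ and $W_j=X+\sigma_j\xi_j$. Let $t\ge0$, and let $h$ be a real trigonometric polynomial whose frequencies all exceed $2b(\sigma_0^{-1}+t)$ in modulus. Then
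\[
E\big[E[h(X)|W]^2\big]\le8\|h\|_\infty^2\,P\Big(\Big|\sum_{j=1}^k\epsilon_j/\sigma_j\Big|>t\Big).
\]
In particular, $E[h(X)|W]=0$ if $t\ge\sum_{j=1}^k\sigma_j^{-1}$.
\end{lemma}

\begin{proof}
Let $\psi_j=\sigma_j^{-1/2}\psi(\cdot/\sigma_j)$ and $\phi_w(x)=\psi_0(x)\prod_{j\ge1}\psi_j(w_j-x)$. The joint density of $(X,W)$ is $\phi_w(x)^2$. Split $\phi_w=\phi_w^{\rm lo}+\phi_w^{\rm hi}$ according to whether the frequency in $x$ has modulus at most $b(\sigma_0^{-1}+t)$. Then $\int h(\phi_w^{\rm lo})^2=0$, so
\[
\Big|\int h\phi_w^2\Big|=\Big|\int h\,\phi_w^{\rm hi}(\phi_w+\phi_w^{\rm lo})\Big|\le2\|h\|_\infty\|\phi_w^{\rm hi}\|_{L^2}\|\phi_w\|_{L^2}.
\]
The density of $W$ is $\|\phi_w\|_{L^2}^2$. The quantity to be bounded is therefore at most $4\|h\|_\infty^2\int\|\phi_w^{\rm hi}\|_{L^2}^2\,dw$.

The Fourier transform of $\phi$ in $(x,w)$, at $(\omega,u)$, is $\widehat\psi_0(\omega+\sum_ju_j)\prod_j\widehat\psi_j(u_j)$. Let $\zeta_0,\dots,\zeta_k$ be iid with density $\widehat\psi^2/(2\pi)$, so that they are symmetric and bounded by $b$. By Plancherel's identity,
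\[
\int\|\phi_w^{\rm hi}\|_{L^2}^2\,dw=P\Big(\Big|\frac{\zeta_0}{\sigma_0}-\sum_{j\ge1}\frac{\zeta_j}{\sigma_j}\Big|>b(\sigma_0^{-1}+t)\Big)\le P\Big(\Big|\sum_{j\ge1}\frac{\zeta_j}{b\sigma_j}\Big|>t\Big).
\]
The contraction principle \citep[Theorem 4.4]{LT} states that $P(|\sum_jc_j\epsilon_ja_j|>t)\le2P(|\sum_j\epsilon_ja_j|>t)$ whenever all $|c_j|\le1$. Apply it conditionally on the $|\zeta_j|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
For (a) and (b), let $p$ be as in Section~\ref{sec:construction}, and put $q=s-2p\ge1$ and $\rho=1/\Omega_{p+1}$. For $j\le p$ we have $\sigma_j^{-1}\le\Omega_j<8s/\sigma_j$, and hence $\sigma_j\le8s\rho$. For $p<j\le r$ we have $\frac78\Omega_{p+1}\le\Omega_j\le\Omega_{p+1}$. In Case A this holds because $\Omega_{p+1}-\Omega_j\le s/\sigma_{p+1}$, and in Case B the only such $j$ is $p+1$. Thus, up to constants depending on $s$,
\begin{equation}\label{eq:Pi}
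\Pi_s\asymp\sigma_1^2\cdots\sigma_p^2\,\rho^q .
\end{equation}

\emph{Part (a).} By Lemma~\ref{lem:interp} and (\ref{eq:Pi}), it suffices to show that $S$ satisfies the hypothesis of that lemma with $\beta\le C\rho^q$. In Case B, $q\in\{1,2\}$ and we may take $\beta=\sigma_r^q\le(8s\rho)^q$.

In Case A, let $l_0$ be the least integer with $2^{l_0}>s$. There are at most $4s$ indices below $2^{l_0+1}$. Any other index $j\le k$ lies in $[2^{l+1},2^{l+2})$ for some $l\ge l_0$. The group $G_l$ is then among those used, and $\sigma_j\ge\bar\sigma_l$. There are at most $4m_l$ such indices for each $l$. Therefore
\[
\Omega_{p+1}\le\frac{4s}{\sigma_{p+1}}+\sum_l\frac{4m_l}{\bar\sigma_l}\le\frac{\Omega_{p+1}}2+4e\lambda,
\]
so at least one group is used and $\lambda\ge1/(8e\rho)$. The groups avoid the nodes and partners because $2p<s$. Since $2m_l>s\ge q$, Lemma~\ref{lem:add} gives $\beta\le C\rho^q$.

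\emph{Part (b).} The upper bound follows from (a), since $E[Tg]$ is determined by the observed distribution. For all lower bounds we take $V$ constant and place $X$ and the errors on one coordinate axis.

Let $P_j$ be the law of $\rho\xi_j$ for $j\le p$, and of $\sigma_j\xi_j$ for $j>p$. The reciprocals of these scales sum to $(p+1)/\rho$. Put $\omega=3b(p+2)/\rho$ and
\[
f_\pm(x)=\rho^{-1}\psi^2(x/\rho)(1\pm\cos\omega x),\qquad g(x)=\omega^{-s}\cos\omega x.
\]
Since $\omega\rho>2b$, both $f_\pm$ are densities and $\int g(f_+-f_-)=\omega^{-s}$. Apply Lemma~\ref{lem:band} with $\sigma_0=\rho$ and $t=(p+1)/\rho$. It shows that $f_+$ and $f_-$ give the same law of $W$ under additive errors with law $P=\bigotimes_jP_j$. If $p=0$, these are the required models. This covers the cases $s\le2$ and $\Omega_1\ge8s/\sigma_1$.

If $p>0$, the first $p$ errors may be too large. For $j\le p$ put $\gamma_j=\min(1,\sigma_j^2/\rho^2)$. The law $P_j'=\gamma_jP_j+(1-\gamma_j)\delta_0$ has mean zero and variance at most $\sigma_j^2$, and
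\[
P_j=\gamma_j^{-1}P_j'-(\gamma_j^{-1}-1)\delta_0 .
\]
Multiplying out gives $P=a_+P^+-a_-P^-$, where $a_\pm\ge0$, each $P^\pm$ is a mixture of product laws satisfying (\ref{eq:model}), and
\[
a_+-a_-=1,\qquad a_++a_-=\prod_{j\le p}(2/\gamma_j-1).
\]
Under $M$, draw $(X,U)$ from $f_+\otimes P^+$ or $f_-\otimes P^-$, with probabilities proportional to $a_+$ and $a_-$. Under $M'$, exchange $f_+$ and $f_-$. Both models are in $\M(\sigma)$, with $H$ recording $X$ and the product law selected.

Their difference is $(f_+-f_-)\otimes P/(a_++a_-)$. They therefore give the same law of $W$, and their values of $E[g(X)]$ differ by
\[
\frac{\omega^{-s}}{a_++a_-}\ge c\,\rho^s\prod_{j\le p}\gamma_j\ge c'\,\sigma_1^2\cdots\sigma_p^2\,\rho^q.
\]
The last step uses $\sigma_j\le8s\rho$. By (\ref{eq:Pi}), this proves (b).

\emph{Part (c).} Let $m=\lceil k/2\rceil$. For large $a$, put $\varepsilon=\sigma_1^2/(ma^2)$. Let $\vartheta$ take values among the $2m+2$ points $i\varepsilon$ and $1-i\varepsilon$, $0\le i\le m$. Put $X=a\vartheta$, and let the $W_j/a$ be conditionally iid Bernoulli$(\vartheta)$. Then (\ref{eq:model}) holds, and the law of $W$ depends only on the first $k$ moments of $\vartheta$.

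The divided difference on these points is a signed measure of total variation $O(\varepsilon^{-m})$. It annihilates polynomials of degree at most $2m$, and $2m\ge k$. Its normalized positive and negative parts thus give the same law of $W$. By the mean value theorem for divided differences, its value on the sine function has modulus at least $\cos(1)/(2m+1)!$. The two expectations of $g(X)=a^s\sin(X/a)$ therefore differ by at least a constant multiple of $a^s\varepsilon^m$. This is unbounded in $a$ when $s>2m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Put $v^2=\sum_j\alpha_j^2\sigma_j^2$, which is at least $(\sum_j\sigma_j^{-2})^{-1}$. Call an individual \emph{noisy at $a$} if $X=a$ and the errors are independent $N(0,\sigma_j^2)$. Call an individual \emph{exact at $a$} if $X\sim N(a,v^2)$ and the errors vanish. In both cases the weighted average is $N(a,v^2)$.

In the first model, half of the population is noisy at $0$ and half is exact at $\pi v$. In the second, the two locations are exchanged. The models share the law of the average, the mean and variance of $X$, and the marginal error variances $\sigma_j^2/2$. For $g(x)=v^s\cos(x/v)$, the expectations differ by $(1-e^{-1/2})v^s>v^s/3$.
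\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Let $G(\Theta)=E[\Psi]$ and $G_*(\Theta)=E[\Psi^*(\Theta,\eta)]$. Choose a closed ball about $\Theta_0$ on which (R2) holds and $\|I-\mathcal A^{-1}G'\|\le1/4$. The map $T$ commutes with $\partial_\Theta$, and $V$ is fixed given $H$. Theorem~\ref{thm:limit}(a) thus gives $|G_*-G|+\|G_*'-G'\|\le C\,\Pi_s$ on the ball.

For small $\Pi_s$, the map $\Theta\mapsto\Theta-\mathcal A^{-1}G_*(\Theta)$ has Lipschitz constant at most $1/3$. It moves the center by at most $C\,\Pi_s$, which is less than a quarter of the radius. It therefore has a unique fixed point $\Theta_*$, which is interior and satisfies the stated bound.

The statistic $Tg$ uses derivatives of $g$ of order at most $p<s$, so it is continuously differentiable in the proxies. Since $X$ is bounded, for calibration parameters near $\eta$ both $\Psi^*$ and $\partial_\Theta\Psi^*$ are dominated by a multiple of $\Gamma(V)\prod_j(1+|U_j|)$. This is square-integrable by (\ref{eq:model}). Likewise $\partial_\eta\Psi^*$ is dominated by a multiple of the integrable $\Gamma(V)\prod_j(1+|U_j|)^2$.

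By the uniform law of large numbers, the sample version of the map is a contraction of the ball with probability tending to one, and its fixed point $\widehat\Theta$ converges to $\Theta_*$. A mean value expansion and (R3) give
\[
\sqrt n(\widehat\Theta-\Theta_*)=-\mathcal A_*^{-1}n^{-1/2}\sum_i\{\Psi_i^*(\Theta_*,\eta)+E[\partial_\eta\Psi^*]\chi_i\}+o_p(1),
\]
and the central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
\emph{Part (a).} Let $J=\lceil t\rceil$, $y_m=2\pi m/J$, and $\Phi(y)=\{\sin(Jy/2)/(J\sin(y/2))\}^2$. This Fej\'er kernel has degree $J-1$. Its translates by $y_1,\dots,y_J$ are nonnegative and sum to one, and $\Phi(y_m-y_{m'})=\mathbf 1\{m=m'\}$. For $\tau\in\{-1,1\}^J$, put
\[
A_m(y)=\frac{\cos(3Jy)\Phi(y-y_m)}{64J},\qquad A_\tau=\sum_{m=1}^J\tau_mA_m,\qquad f_\tau(x)=\psi^2(x)\{1+A_\tau'(2bx)\}.
\]
The frequencies of $A_\tau$ have modulus strictly between $2J$ and $4J$, so $|A_\tau'|\le1/16$. Under $\psi^2$, the variable $2bX$ is uniform modulo $2\pi$. Hence $f_\tau$ is a density with fourth moment at most one. Let $F_\tau$ be its distribution function, and take the additive errors of Lemma~\ref{lem:band}, with scales $\sigma_{ij}$.

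We first separate these distributions. Let $A=A_\tau-A_{\tau'}$, and write $\langle\cdot\rangle$ for the mean over a period. Choose a periodic $u$ with $u'=-(\sgn A-\langle\sgn A\rangle)/2$. Testing against the 1-Lipschitz function $u(2bx)/(2b)$ gives
\[
\Was(F_\tau,F_{\tau'})\ge\frac{\langle uA'\rangle}{2b}=\frac{\langle|A|\rangle}{4b}.
\]
With $d_H$ the Hamming distance, Bernstein's inequality gives
\[
\frac{d_H(\tau,\tau')}{32J}=\sum_m|A(y_m)|\le J\langle|A|\rangle+2\pi\langle|A'|\rangle\le(1+8\pi)J\langle|A|\rangle .
\]
Thus $\Was(F_\tau,F_{\tau'})\ge c\,d_H(\tau,\tau')/J^2$.

Next we bound the information, taking expectations under $X\sim\psi^2$. Write $W_{(i)}$ for the proxies of individual $i$. Their likelihood ratio under $f_\tau$ is $1+E[A_\tau'(2bX_i)|W_{(i)}]\ge1/2$. Bounding Kullback--Leibler divergence by chi-squared divergence, the divergence for the whole sample caused by changing $\tau_m$ is at most
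\[
K_m=8\sum_iE\big[E[A_m'(2bX_i)|W_{(i)}]^2\big].
\]
For each $i$, the sum over $m$ of these expectations is the average over $\tau$ of $E[E[A_\tau'(2bX_i)|W_{(i)}]^2]$. Lemma~\ref{lem:band} applies with $\sigma_0=1$, since $4bJ\ge2b(1+t)$. It gives $\sum_mK_m\le64\cdot16^{-2}\sum_iQ_i(t)\le J/4$.

By Assouad's lemma and Pinsker's inequality \citep{Tsybakov}, every estimator of $\tau$ has worst-case expected Hamming error at least $\frac12\sum_m(1-\sqrt{K_m/2})\ge J/4$. Applying this to the index of the $F_\tau$ nearest to $\widehat F$ gives $\Risk\ge c/J$, which proves (a).

\emph{Part (b).} Consider one individual, with reciprocal bounds $a_1\ge a_2\ge\cdots$, padded with zeros. For $N\ge1$ put $u_N=\sum_{j\le N}a_j$ and $v_N^2=\sum_{j>N}a_j^2$. Replace the proxies in each nonempty residue class modulo $N$ by their inverse-variance weighted average.

These averages satisfy (\ref{eq:model}) with reciprocal bounds $\tilde a_m=(\sum_{l\ge0}a_{m+lN}^2)^{1/2}$, $m\le N$. By monotonicity, $\tilde a_m\ge a_m$ and $\tilde a_m^2\ge v_N^2/N$. Hence
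\begin{equation}\label{eq:blocks}
\widetilde\Omega_N:=\sum_{m\le N}\tilde a_m\ge\max(u_N,\sqrt N\,v_N).
\end{equation}
If $Q=Q_i(t)>0$, Hoeffding's inequality gives $t\le u_N+v_N\{2\log(2/Q)\}^{1/2}$. Taking $N=\lceil\frac14\log(2/Q)\rceil$ yields $t\le4\widetilde\Omega_N$ and $e^{2N}\le CQ^{-1/2}$.

Let $S_i$ be the correction with $s=1$ built from these at most $N$ averages. Put $\varrho_i(z)=S_i((-\infty,z])-\mathbf 1\{X_i\le z\}$. We claim that
\begin{equation}\label{eq:rho}
\int|E[\varrho_i]|\le\frac Ct,\qquad E\int\varrho_i^2\le\frac{C}{t\,Q_i(t)^{1/2}}.
\end{equation}
For the first bound, take any smooth, compactly supported $f$ with $|f|\le1$, and put $g(y)=\int_y^\infty f$. Then $\int fE[\varrho_i]=E[S_ig-g(X_i)]$, and Theorem~\ref{thm:limit}(a) applies. In Case A, the second bound follows from Lemma~\ref{lem:add}, since $\lambda\ge\widetilde\Omega_N/(8e)$. In Case B, $\int\varrho_i^2$ is the absolute error of the best average, whose mean is at most $8/\widetilde\Omega_N$.

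Let $\mu_i=\min\{Q_i(t),1/t\}$, $\mu=\sum_i\mu_i\ge t$ and $w_i=\mu_i/\mu$. Omit individuals with $\mu_i=0$. Then
\[
\sum_iw_i^2\le t^{-2},\qquad\sum_iw_i^2Q_i(t)^{-1/2}\le\mu^{-2}\sum_i\mu_i^{3/2}\le t^{-3/2}.
\]
Set $\widetilde F(z)=\sum_iw_iS_i((-\infty,z])$ for $|z|\le t^{1/3}$. Extend it by zero to the left and one to the right. Outside this interval the $L^1$ error is $E[(|X|-t^{1/3})_+]\le1/t$. Inside it,
\[
\widetilde F-F=\sum_iw_i(\mathbf 1\{X_i\le\cdot\}-F)+\sum_iw_iE[\varrho_i]+\sum_iw_i(\varrho_i-E[\varrho_i]).
\]
The first term has expected $L^1$ norm at most $t^{-1}\int\{F(1-F)\}^{1/2}\le C/t$, by the fourth moment bound. The second has norm at most $C/t$ by (\ref{eq:rho}). By independence, the Cauchy--Schwarz inequality and (\ref{eq:rho}), the third has expected norm at most $C(t^{1/3}t^{-5/2})^{1/2}\le C/t$.

Finally, choose from a countable dense family a distribution function whose $L^1$ distance to $\widetilde F$ is within $1/t$ of the smallest possible. Its risk is at most $C/t$, which proves (b).

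\emph{Consistency.} Sufficiency follows from (b), since $\min(Q,1/t)\ge Q/t$. Conversely, suppose that $\sum_iQ_i(t_0)\le C_0$ along a subsequence. Then (a) applies along it with $t=\max(t_0,C_0)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Write $Q$ for the common $Q_i$, and use the notation of (\ref{eq:blocks}). For $t=1+2\Omega^{(n)}$, Hoeffding's inequality gives $nQ(t)\le2ne^{-2L}\le t$. Theorem~\ref{thm:design}(a) thus gives $\Risk\ge c/(1+\Omega^{(n)})$. The bound $\Risk\ge cn^{-1/2}$ already holds for a Bernoulli covariate observed without error.

For the upper bound, the point mass at zero shows that $\Risk\le1$. We may therefore assume that $N=\lfloor\frac16\log n\rfloor\ge1$. Then $N\le L\le13N$, and by the Cauchy--Schwarz inequality and (\ref{eq:blocks}),
\[
\Omega^{(n)}\le u_N+2\sqrt L\,v_N\le9\widetilde\Omega_N .
\]
The sum of $\epsilon_ja_j$ over residue class $m$ is symmetric, with variance $\tilde a_m^2$ and fourth moment at most $3\tilde a_m^4$. By the Paley--Zygmund inequality, it is at least $\tilde a_m/2$ with probability at least $3/32$. The classes are independent, so $Q(\widetilde\Omega_N/2)\ge(3/32)^N\ge n^{-1/2}$.

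Let $t=\min(\sqrt n,\widetilde\Omega_N/2)$. If $t<1$, the bound $\Risk\le1$ suffices. Otherwise $n\min\{Q(t),1/t\}\ge\sqrt n\ge t$, and Theorem~\ref{thm:design}(b) gives $\Risk\le C/t$.
\end{proof}

\end{document}
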